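\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}

\title{A Characterization of Nash Equilibrium in Perfect-Recall Games through Blockwise Rationality and Few Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Dang characterized Nash equilibrium in behavioral strategies (NashEBS) of a finite extensive-form game with perfect recall by local conditions on a second strategy profile and a belief system. Their polynomial system has several auxiliary variables per action, and the sequence form has one per information set. We ask how many are needed. We give a characterization through rationality on blocks of information sets that uses neither a second profile nor beliefs. For a game with $\alpha$ actions and any $\varepsilon>0$, it can be written with at most $2\alpha/(\varepsilon\log_2\alpha)$ auxiliary variables and $2\alpha^{1+\varepsilon}$ inequalities. For a fixed number of players, the construction is optimal up to a polynomial change of size on every game tree without forced moves or zero-probability chance moves. That is, suppose NashEBS is characterized, for all payoffs on the tree, by polynomials in the payoffs, the strategies and $k$ auxiliary variables whose degrees sum to $D$. Then our system, with suitable blocks, has at most $k$ auxiliary variables and a number of inequalities polynomial in $\alpha$ and $D$. The same holds for subgame perfect equilibrium. For NashEBS and polynomially bounded $D$, the worst-case order $\alpha/\log\alpha$ cannot be improved, even for zero-sum games of perfect information with fixed payoffs.
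\end{abstract}

\noindent\textbf{Keywords}: Extensive-Form Game, Nash Equilibrium in Behavioral Strategies, Subgame Perfect Equilibrium, Polynomial System, Auxiliary Variables

\section{Introduction}

A behavioral strategy in an extensive-form game specifies a separate lottery at each information set of a player. Nash equilibrium in behavioral strategies (NashEBS), which goes back to Nash~\cite{Nash} and Kuhn~\cite{Kuhn}, requires that no player gain by changing any number of these lotteries at once. It is not enough to check one information set at a time. A player may profit from entering an unreached part of the tree only if he also revises his plans there. A local test for NashEBS must therefore carry information about what could be earned off the equilibrium path.

Cao and Dang~\cite{CD} supplied this information through an extra behavioral strategy profile and a system of self-independent beliefs. Their main theorem says that, under perfect recall, a profile is a NashEBS exactly when these objects can be chosen so that linear optimality conditions hold at every information set. For a game with $\alpha$ actions and $m$ information sets, the resulting polynomial system has $3\alpha+2m$ auxiliary variables, plus one for each decision history. The sequence form of Koller and Megiddo~\cite{KM} and von Stengel~\cite{vS} is more economical. The dual of its best-response program has one variable per information set, and so does the recent $n$-player system of Hou~\cite{Hou} once its slack variables are eliminated. At the other extreme, listing all pure deviations takes no auxiliary variable but may take exponentially many inequalities. Cao and Dang use examples to argue that their extra profile is indispensable. We know of no earlier lower bound on the number of auxiliary variables in a characterization of NashEBS.

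This paper gives a characterization with fewer auxiliary variables and proves a matching lower bound. We cut each player's information sets into blocks, whose size is controlled by a threshold $\theta$, and attach at most one real number to each block. Rationality within every block is then equivalent to NashEBS. The system always has fewer than $m$ auxiliary variables. If $O(\alpha^{1+\varepsilon})$ inequalities are allowed for a fixed $\varepsilon>0$, it has $O(\alpha/\log\alpha)$ of them.

Our main result, Theorem~\ref{main}, compares this system with every other polynomial system on each individual game tree. The tree must have perfect recall, at least two actions at each information set, and positive chance probabilities. The competing system must be valid for all payoffs on the tree and polynomial in the payoffs, as the systems above are. It may be nonlinear and nonconvex and may use disjunctions. If it has $k$ auxiliary variables and its degrees sum to $D$, then for a suitable $\theta$ our system has at most $k$ auxiliary variables and at most $2\alpha^3(D+6)^{4n+2}$ inequalities, where $n$ is the number of players. If the competing system treats the players separately, the exponent $4n+2$ becomes $6$. The proof bounds both systems by one polynomial, which counts the supports of a player's strategies by dimension.

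Several ingredients have precedents. The recursion for best-response values is classical; see Wilson~\cite{Wilson} and von Stengel~\cite{vS}. Burch et al.~\cite{BJB} use such values to summarize parts of a game. Gorissen and den Hertog~\cite{GdH} trade variables against constraints by splitting a sum of maxima into groups, and cutting a tree greedily from the leaves is a standard device, as in Kundu and Misra~\cite{KuM}. Conforti et al.~\cite{CDF} bound the number of additional variables in a \emph{linear} formulation of a polytope by counting facets, and obtain $\Omega(d/\log d)$ for the $d$-dimensional cross-polytope. Gouveia et al.~\cite{GPT} and Fawzi and Safey El Din~\cite{FS} bound the size of semidefinite formulations through the degree of the boundary. Our Lemma~\ref{boundary} adapts the approach of~\cite{FS}, which combines optimality conditions, B\'ezout's bound and a limit of normalized polynomials, to arbitrary polynomial systems. Counting facets does not suffice for our main result, as Example~\ref{ex2} shows. The main new steps are a lower bound that uses faces of all dimensions and a proof that the greedy blocks match it.

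Section~2 sets up the notation and recalls the theorem of Cao and Dang. Section~3 gives the characterization, and Section~4 proves its optimality. Section~5 treats subgame perfect equilibrium. Section~6 works out three families of games, and Section~7 concludes.

\section{Extensive-Form Games and Polynomial Descriptions of Nash Equilibrium}

We use the formalism of Osborne and Rubinstein~\cite{OR}, with the notation of Table~\ref{notation}. A \emph{game tree} $\Gamma$ consists of the players, histories, information sets and chance probabilities. A game is a game tree together with payoffs $u\in\R^{N\times Z}$. Logarithms are to base $2$.

Throughout, $\Gamma$ is finite, has perfect recall and has at least one information set. We assume that every information set has at least two actions and that every chance move has positive probability. Actions are labeled so that each action of a player belongs to only one information set.

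\begin{table}[ht]
\centering\small
\caption{Notation}\label{notation}
\begin{tabular}{l|l}
\hline
Notation & Meaning\\
\hline
$N=\{1,\dots,n\}$, $Z$ & Players other than chance; terminal histories\\
$A(I)$, $I(a)$ & Actions at information set $I$; information set of action $a$\\
$m$, $\alpha$ & Total numbers of information sets and of actions of the players\\
$\delta$ & Maximal length of a history\\
$\Delta$, $\beta(a)$ & Behavioral strategy profiles; probability of $a$ under $\beta\in\Delta$\\
$u^i(h)$, $u^i(\beta)$ & Payoff of player $i$ at $h\in Z$; his expected payoff under $\beta$\\
$\cR_i$ & \emph{Roots}: information sets at which player $i$ moves for the first time\\
$M(a)$ & Information sets of the owner of $a$ at which $a$ is his latest action\\
$Z(a)$ & Terminal histories in which $a$ is the last action of its owner\\
$x_a(\beta^i)$ & Product of $\beta(a')$ over $i$'s own actions $a'$ up to and including $a$\\
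$\cS^i(h|\beta)$ & Product of the probabilities of the moves in $h$ not made by $i$\\
$\cS^i(I|\beta)$ & $\sum_{h\in I}\cS^i(h|\beta)$\\
\hline
\end{tabular}
\end{table}

By perfect recall, $x_a$ is well defined and every information set that is not a root lies in exactly one set $M(a)$. Moreover, an action $a$ of player $i$ is played under $\beta$ with probability $\cS^i(I(a)|\beta)\,x_a(\beta^i)$.

\begin{definition}[NashEBS]\label{nash}
A profile $\beta\in\Delta$ is a NashEBS if every $\beta^i$ is a best response, that is, $u^i(\beta)\ge u^i(\hat\beta^i,\beta^{-i})$ for all behavioral strategies $\hat\beta^i$ of player $i$.
\end{definition}

We state the following theorem for comparison. Our proofs do not use it.

\begin{theorem}[Cao and Dang~\cite{CD}]\label{CDthm}
A profile $\beta$ is a NashEBS if and only if there are a profile $\tilde\beta$ and a belief system $\mu$ with the following properties at every information set $I$ of every player $i$. Actions at $I$ are evaluated with $i$'s later moves following $\tilde\beta$ and all other moves following $\beta$.\\
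(i) $\beta$ uses only actions that maximize the unconditional expected payoff from plays through $I$.\\
(ii) $\tilde\beta$ uses only actions that maximize the conditional expected payoff under $\mu$.\\
(iii) $\cS^i(I|\beta)\mu(h)=\cS^i(h|\beta)$ for all $h\in I$.
\end{theorem}

The next definition makes precise which characterizations we compare.

\begin{definition}[Description]\label{descr}
Let $S\subseteq\Omega\subseteq\R^d$ and let $k,D\ge0$ be integers. A \emph{$(k,D)$-description} of $S$ within $\Omega$ is a formula $\Phi(x,y)$, with $y\in\R^k$, such that:\\
(i) $\Phi$ is built with ``and'' and ``or'' from a finite list of conditions of the form $p_j(x,y)\ge0$ or $p_j(x,y)>0$, where the $p_j$ are real polynomials with $\sum_j\deg p_j\le D$;\\
(ii) a point $x\in\Omega$ lies in $S$ if and only if $\Phi(x,y)$ holds for some $y$.\\
We call $y_1,\dots,y_k$ the \emph{auxiliary variables} and $D$ the \emph{size}.
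\end{definition}

An equation counts as two inequalities, and constants have degree $0$. A condition is counted once however often it is used, and there is no restriction on coefficients or on the number of monomials. An affine substitution for $x$ does not increase the size.

Let $\cE_i$ be the set of pairs $(u,\beta)$ such that $\beta^i$ is a best response under the payoffs $u$. Then $\cE=\bigcap_{i\in N}\cE_i$ is the graph of the NashEBS correspondence of $\Gamma$. Descriptions of these sets are always taken within $\R^{N\times Z}\times\Delta$. The polynomial system that Cao and Dang derive from Theorem~\ref{CDthm} is a description of $\cE$. It consists of one description of each $\cE_i$, with separate auxiliary variables.

\section{A Characterization of Nash Equilibrium through Blockwise Rationality}

For an action $a$ and an information set $I$ of player $i$, put
\[
w_a=\sum_{h\in Z(a)}u^i(h)\,\cS^i(h|\beta),
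\]
\begin{equation}\label{UV}
U_I=\sum_{a\in A(I)}\beta(a)\Big(w_a+\sum_{J\in M(a)}U_J\Big),\qquad
V_I=\max_{a\in A(I)}\Big(w_a+\sum_{J\in M(a)}V_J\Big).
\end{equation}
The quantities $w_a$ and $U_I$ are polynomials in $(u,\beta)$ of degree at most $\delta+1$. Neither $w_a$ nor $V_I$ depends on $\beta^i$. For a root $I$, the number $U_I$ is the part of $u^i(\beta)$ that comes from plays through $I$. The following lemma is the classical backward induction for best responses.

\begin{lemma}\label{BR}
The strategy $\beta^i$ is a best response if and only if $U_I\ge V_I$ for every $I\in\cR_i$.
\end{lemma}

\begin{proof}
Unfolding~\eqref{UV} gives $\sum_{I\in\cR_i}U_I=\sum_a x_a(\beta^i)w_a$, where $a$ ranges over the actions of $i$. This differs from $u^i(\beta)$ only by the contribution of plays in which $i$ never moves, which is independent of $\beta^i$. By induction, $U_I\le V_I$ for all $I$ and all $\beta^i$. Equality holds for all $I$ at once if $\beta^i$ always selects a maximizing action in~\eqref{UV}. Hence $\beta^i$ is optimal exactly when $U_I=V_I$ at every root.
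\end{proof}

A set $M(a)$ can be large, so we must be able to cut inside the sums in~\eqref{UV}. For each action $a$, fix an order $J_1,\dots,J_{|M(a)|}$ of $M(a)$. The \emph{nodes} of player $i$ are his information sets and the pairs $(a,j)$, where $a$ is one of his actions and $0\le j\le|M(a)|$. Write $[a]$ for the pair $(a,|M(a)|)$. The nodes form a forest with root set $\cR_i$:
\begin{itemize}
\item an information set $I$ has the children $[a]$, $a\in A(I)$;
\item a pair $(a,j)$ with $j\ge1$ has the two children $(a,j-1)$ and $J_j$;
\item a pair $(a,0)$ is a leaf.
\end{itemize}
Set $V_{(a,j)}=w_a+V_{J_1}+\dots+V_{J_j}$. The value of an information set is then the maximum of the values of its children, and the value of a non-leaf pair is their sum.

Fix an integer $\theta\ge2$. Working upward from the leaves, we attach to every node $v$ two nonempty lists of polynomials, $\cL_v$ and $\cL'_v$. Repeated entries are kept.
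\begin{itemize}
\item $\cL_{(a,0)}$ has the single entry $w_a$.
\item For $j\ge1$, $\cL_{(a,j)}$ consists of all sums $\ell+\ell'$ with $\ell\in\cL'_{(a,j-1)}$ and $\ell'\in\cL'_{J_j}$.
\item $\cL_I$ is the concatenation of the lists $\cL'_{[a]}$, $a\in A(I)$.
\item If $v$ is not a root and $|\cL_v|\ge\theta$, we call $v$ a \emph{checkpoint}, introduce a variable $y_v$, and let $\cL'_v$ have the single entry $y_v$. Otherwise $\cL'_v=\cL_v$.
\end{itemize}
The checkpoints do not depend on $u$ or $\beta$. Let $k_i(\theta)$ be the number of checkpoints of player $i$, and let $k(\theta)=\sum_ik_i(\theta)$.

The \emph{block} $B_v$ of a node $v$ is the set of information sets $J$ at or below $v$ such that the path from $v$ to $J$, with its ends included, contains no checkpoint other than possibly $v$. An entry of $\cL_v$ is the payoff of a pure plan inside this block, where the player receives $y_{v'}$ on leaving the block through a checkpoint $v'$.

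\begin{definition}[Blockwise Rationality]\label{block}
A profile $\beta\in\Delta$ is \emph{blockwise rational} with threshold $\theta$ if there is $y\in\R^{k(\theta)}$ such that
\begin{equation}\label{system}
\begin{array}{ll}
y_v\ge\ell(u,\beta,y) & \text{for every checkpoint $v$ and every $\ell\in\cL_v$},\\[2pt]
U_I(u,\beta)\ge\ell(u,\beta,y) & \text{for every root $I$ and every $\ell\in\cL_I$}.
\end{array}
\end{equation}
\end{definition}

\begin{theorem}\label{equiv}
For every $\theta\ge2$, a profile is a NashEBS if and only if it is blockwise rational with threshold $\theta$. More precisely, the part of~\eqref{system} that belongs to player $i$ describes $\cE_i$.
\end{theorem}

\begin{proof}
Once $(u,\beta,y)$ is fixed, the lists consist of numbers. At an information set $v$, the number $\max\cL_v$ is the maximum of the numbers $\max\cL'_{v'}$ over the children $v'$. At a non-leaf pair it is their sum. These are the operations that define $V_v$.

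($\Rightarrow$). Let $\beta^i$ be a best response, and put $y_v=V_v$ at each checkpoint of $i$. Induction gives $\max\cL'_v=\max\cL_v=V_v$ at all his nodes. The first line of~\eqref{system} follows at once, and the second follows from Lemma~\ref{BR}.

($\Leftarrow$). Let $y$ satisfy the inequalities of player $i$. The first line of~\eqref{system} gives $\max\cL'_v\ge\max\cL_v$ at every node. By induction, $\max\cL_v\ge V_v$. The second line now gives $U_I\ge V_I$ at every root, and Lemma~\ref{BR} applies.
\end{proof}

\begin{theorem}\label{count}
The system~\eqref{system} has at most $\alpha\theta^2/2$ inequalities. Each is linear in $y$ and has degree at most $\delta+1$ in $(u,\beta,y)$. The number $k(\theta)$ is at most the number of non-root information sets, and
\[
k(\theta)\le\frac{\sum_I\log|A(I)|}{\log\theta}\le\frac{\alpha}{\log\theta}.
\]
\end{theorem}

\begin{proof}
Every non-root node has $|\cL'_v|\le\theta-1$. Hence $|\cL_I|\le|A(I)|(\theta-1)$ and $|\cL_{(a,j)}|\le(\theta-1)^2$. Leaves are not checkpoints, and there are at most $m\le\alpha/2$ non-leaf pairs. The number of inequalities is therefore at most $\alpha(\theta-1)+\alpha(\theta-1)^2/2\le\alpha\theta^2/2$. Every list entry is a sum of terms $w_a$ and $y_v$, which gives the linearity and the degree bound.

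Next, $|\cL_v|\le\prod_{J\in B_v}|A(J)|$ for every node $v$. This follows by induction. A child that is a checkpoint passes up a list of length one, and the blocks of the other children are disjoint subsets of $B_v$. At a pair the lengths multiply. At an information set we use $\sum_a|\cL'_{[a]}|\le|A(I)|\prod_a|\cL'_{[a]}|$.

The block of a checkpoint $v$ therefore satisfies $\sum_{J\in B_v}\log|A(J)|\ge\log\theta$, and in particular it is nonempty. Blocks of distinct checkpoints are disjoint and contain no root. Both bounds on $k(\theta)$ follow.
\end{proof}

For $\theta=2$ the checkpoints are the non-root information sets. The system then has $\alpha$ inequalities and is essentially the dual of the sequence-form best-response program~\cite{vS}. Taking $\theta=\lceil\alpha^{\varepsilon/2}\rceil$ gives a sublinear number of auxiliary variables.

\begin{corollary}\label{sublinear}
For every $\varepsilon>0$, NashEBS is characterized by a system with at most $2\alpha/(\varepsilon\log\alpha)$ auxiliary variables and at most $2\alpha^{1+\varepsilon}$ inequalities of degree at most $\delta+1$.
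\end{corollary}

\section{Optimality of the Characterization}

We attach to each node a polynomial $f_v(z)$ with nonnegative coefficients by
\begin{equation}\label{f}
f_{(a,0)}=1,\qquad f_{(a,j)}=f_{(a,j-1)}f_{J_j},\qquad 1+zf_I=\prod_{a\in A(I)}\big(1+zf_{[a]}\big).
\end{equation}
The \emph{support polynomial} of player $i$ is
\[
\Psi_i(z)=\prod_{I\in\cR_i}\big(1+zf_I(z)\big).
\]
The rules~\eqref{f} are the usual rules for counting the faces of products and joins of polytopes. The constant term $f_I(0)$ is the number of reduced pure plans starting at $I$. By induction, $|\cL_v|\le f_v(0)$, with equality if there is no checkpoint below $v$.

We first show that many checkpoints force $\Psi_i$ to be large. We then show that a description with few auxiliary variables forces $\Psi_i$ to be small.

\subsection{Checkpoints and the Support Polynomial}

\begin{lemma}\label{potential}
For every player $i$, every $\theta\ge2$ and every $z>0$,
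\[
\Big(\frac{1+z\theta}{1+z}\Big)^{k_i(\theta)}\le\Psi_i(z).
\]
\end{lemma}

\begin{proof}
Let $\rho=(1+z\theta)/(1+z)>1$. For a node $v$, put $r_v=|\cL_v|$ and $r'_v=|\cL'_v|$. Let $p_v$ be $\rho$ raised to the number of checkpoints strictly below $v$. Let $p'_v=\rho p_v$ if $v$ is a checkpoint, and $p'_v=p_v$ otherwise. We claim that
\begin{equation}\label{invariant}
1+zf_v\ \ge\ p_v(1+zr_v)\ \ge\ p'_v(1+zr'_v).
\end{equation}
The second inequality is an equality unless $v$ is a checkpoint. At a checkpoint it holds because $r'_v=1$ and $1+zr_v\ge1+z\theta=\rho(1+z)$. We prove the first inequality by induction. At a leaf both sides equal $1+z$.

\noindent\textbf{Case (1).} Let $v=I$ be an information set. Then
\[
1+zf_I\ge\prod_{a\in A(I)}p'_{[a]}\big(1+zr'_{[a]}\big)\ge p_I\Big(1+z\sum_{a\in A(I)}r'_{[a]}\Big)=p_I(1+zr_I).
\]

\noindent\textbf{Case (2).} Let $v$ be a pair with children labeled $1$ and $2$. By the induction hypothesis, $zf_s\ge(p'_s-1)+zp'_sr'_s$ for $s=1,2$, and both summands are nonnegative. Multiply these two inequalities, drop the term $(p'_1-1)(p'_2-1)$, and divide by $z$. This gives
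\[
zf_v\ge(p'_1-1)p'_2r'_2+(p'_2-1)p'_1r'_1+zp'_1p'_2r'_1r'_2.
\]
The first two terms add up to at least $(p'_1-1)p'_2+(p'_2-1)=p_v-1$. The last term is $zp_vr_v$. This proves~\eqref{invariant}.

In particular $1+zf_I\ge p_I$ at every root $I$. Multiplying over $\cR_i$ proves the lemma.
\end{proof}

\subsection{The Boundary of a Described Set}

We use three facts on the degree of complex affine varieties, all from Heintz~\cite{Heintz}.
\begin{itemize}
\item[(H1)] For $t\ge1$, the degrees of the irreducible components of the common zero set of $s$ polynomials of degree at most $t$ sum to at most $t^s$.
\item[(H2)] The Zariski closure of a linear image of an irreducible variety of degree $t$ has degree at most $t$.
\item[(H3)] An irreducible variety of degree $t$ is the common zero set of polynomials of degree at most $t$.
\end{itemize}
The point of the next lemma is that its bound does not depend on the dimension $d$.

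\begin{lemma}\label{boundary}
Let $S\subseteq\R^d$ have a $(k,D)$-description within $\R^d$. Then some nonzero real polynomial of degree at most $2(D+2)^{k+1}$ vanishes on the boundary $\partial S$. Consequently, at most $2(D+2)^{k+1}$ hyperplanes have a nonempty relatively open subset contained in $\partial S$.
\end{lemma}

\begin{proof}
The second assertion follows from the first, because the equation of each such hyperplane divides the polynomial. Let $\cB$ be the class of subsets of $\R^d$ whose boundary lies in the zero set of a nonzero real polynomial of degree at most $2(D+2)^{k+1}$. Write $\pi(x,y)=x$.

\smallskip
\noindent\textbf{Step 1.} \emph{The class $\cB$ is closed under increasing unions and decreasing intersections of sequences.}

Let $S_\nu\in\cB$ be a monotone sequence with limit $S_\infty$. Choose corresponding polynomials $q_\nu$ whose coefficient vectors have norm one. Along a subsequence they converge, uniformly on compact sets, to a nonzero polynomial $q$ with the same degree bound.

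Let $x\in\partial S_\infty$, and let $K$ be a closed ball centered at $x$. The ball contains a point in $S_\infty$ and a point outside $S_\infty$. For large $\nu$, the first lies in $S_\nu$ and the second does not. Since $K$ is connected, it meets $\partial S_\nu$, so $\min_K|q_\nu|=0$. Hence $\min_K|q|=0$. Shrinking $K$ gives $q(x)=0$.

\smallskip
\noindent\textbf{Step 2.} \emph{Let $Q(x,y)$ be a real polynomial of degree at most $D+2$. Let $G\subseteq\R^{d+k}$ be a union of connected components of $\{Q\ne0\}$, and suppose that $y$ is bounded on $G$. Then $\pi(G)\in\cB$.}

For $\eta>0$, put $G_\eta=G\cap\{|Q|\ge\eta\}$. The set $G$ is open, and it is relatively closed in $\{Q\neq0\}$. Thus $G_\eta$ is closed. Since $y$ is bounded on $G$, the set $\pi(G_\eta)$ is closed too.

Let $x\in\partial\pi(G_\eta)$, and choose $y$ with $(x,y)\in G_\eta$. No point $(x,y')\in G$ has $|Q(x,y')|>\eta$, since $x$ would then be interior to $\pi(G_\eta)$. So $|Q(x,y)|=\eta$, and $y$ is a local maximizer of $|Q(x,\cdot)|$. It follows that $x\in\pi(W_\eta)\cup\pi(W_{-\eta})$, where
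\[
W_\tau=\{(x,y)\in\CC^{d+k}:\ Q(x,y)=\tau,\ \nabla_yQ(x,y)=0\}.
\]

A complex polynomial has finitely many critical values. Suppose that $\tau$ is not a critical value of $Q$. Then $\{Q=\tau\}$ is a complex manifold, possibly empty. At a point of $W_\tau$ we have $\nabla_xQ\ne0$, and $\pi$ maps the tangent space of this manifold into the hyperplane $\{\xi:\nabla_xQ\cdot\xi=0\}$. By Sard's theorem, $\pi(W_\tau)$ has measure zero in $\CC^d$. It is constructible by Chevalley's theorem, so it is not Zariski dense.

Apply (H2) and (H3) to each irreducible component of $W_\tau$, and multiply the resulting polynomials. By (H1), we obtain a nonzero polynomial of degree at most $(D+2)^{k+1}$ that vanishes on $\pi(W_\tau)$. Its real part or its imaginary part is a nonzero real polynomial that vanishes at the real points of $\pi(W_\tau)$. Taking the product for $\tau=\pm\eta$ shows that $\pi(G_\eta)\in\cB$ for all but finitely many $\eta$. Let $\eta$ decrease to $0$ along such values and apply Step~1.

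\smallskip
\noindent\textbf{Step 3.} \emph{The set $S$ lies in $\cB$.}

Let $\Phi$ be the description. Replace conditions with constant $p_j$ by their truth values. For a positive integer $\nu$, put $p_j^\nu=p_j$ if the $j$th condition is weak and $p_j^\nu=p_j-1/\nu$ if it is strict. For $\epsilon>0$, define
\begin{align*}
C_\nu&=\{(x,y):\|y\|^2\le\nu,\ \Phi\text{ holds with its conditions replaced by }p_j^\nu\ge0\},\\
O_{\nu,\epsilon}&=\{(x,y):\|y\|^2<\nu+\epsilon,\ \Phi\text{ holds with its conditions replaced by }p_j^\nu+\epsilon>0\}.
\end{align*}
Since $\Phi$ has no negations, $S$ is the increasing union of the sets $\pi(C_\nu)$. Also, $\pi(C_\nu)$ is the decreasing intersection of the sets $\pi(O_{\nu,1/s})$, $s=1,2,\dots$. For the nontrivial inclusion, take points $(x,y_s)\in O_{\nu,1/s}$. Pass to a subsequence along which $y_s$ converges and the set of satisfied conditions is constant. The limit lies in $C_\nu$.

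By Step~1, it remains to show that $\pi(O)\in\cB$ for $O=O_{\nu,\epsilon}$. The polynomial
\[
Q=(\nu+\epsilon-\|y\|^2)\prod_j(p_j^\nu+\epsilon)
\]
is nonzero and has degree at most $D+2$. Membership in $O$ depends only on the signs of its factors. Hence $G=O\cap\{Q\ne0\}$ satisfies the hypotheses of Step~2. The set $G$ is dense in the open set $O$, so the open sets $\pi(G)\subseteq\pi(O)$ have the same closure. Therefore $\partial\pi(O)\subseteq\partial\pi(G)$, and $\pi(O)\in\cB$.
\end{proof}

\subsection{A Lower Bound for Every Game Tree}

For a polyhedral cone $X$, let $X^\circ=\{c:c\cdot x\le0\text{ for all }x\in X\}$. We use two standard facts; see Schrijver~\cite{Schrijver}. First, $(X\cap Y)^\circ=X^\circ+Y^\perp$ for every linear subspace $Y$. Second, the polar of a pointed polyhedral cone is full-dimensional, and each extreme ray of the cone is normal to a facet of the polar.

\begin{theorem}\label{lower}
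Let $i\in N$, and suppose that $\cE$ or $\cE_i$ has a $(k,D)$-description. Then
\[
\Psi_i(z)\le30\,(D+2)^{2k}\qquad\text{for }z=\frac1{\alpha(D+2)}.
\]
\end{theorem}

\begin{proof}
We may assume that player $i$ has an information set, since otherwise $\Psi_i=1$. At each root $I\in\cR_i$, choose an action $a_I$ that minimizes $f_{[a]}(z)$. Let $E_0$ be the set of all other actions at his roots. Every root has at least two actions, so
\begin{equation}\label{square}
\Psi_i(z)\le\prod_{b\in E_0}\big(1+zf_{[b]}(z)\big)^2.
\end{equation}
Let $E$ consist of $E_0$ and all actions of $i$ that come after an action in $E_0$. Define the cone
\[
X=\Big\{x\in\R_+^E:\ \sum_{a'\in A(J)}x_{a'}=x_a\ \text{ for all }a\in E,\ J\in M(a)\Big\}.
\]

\noindent\textbf{Step 1.} \emph{The cone $X^\circ$ has a $(k,D)$-description within $\R^E$.}

Fix a profile $\beta^*$ in which player $i$ plays $a_I$ at each root $I$ and all other players use totally mixed strategies. Then $\cS^i(J|\beta^*)>0$ for all his information sets $J$. For $c\in\R^E$, let $u_c$ give the other players payoff zero, and put
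\begin{equation}\label{uc}
u_c^i(h)=\sum_{a\in E,\ a\text{ occurs in }h}\frac{c_a}{\cS^i(I(a)|\beta^*)}.
\end{equation}
Then $u_c^i(\beta^i,\beta^{*-i})=\sum_{a\in E}c_ax_a(\beta^i)$, and this is zero for $\beta^i=\beta^{*i}$.

Every vector $(x_a(\beta^i))_{a\in E}$ lies in $X$. Conversely, every $x\in X$ with $\sum_{b\in E_0}x_b\le1$ has this form. To see this, play each $b\in E_0$ with probability $x_b$ and put the remaining probability at each root $I$ on $a_I$. At $J\in M(a)$ with $a\in E$ and $x_a>0$, play $a'$ with probability $x_{a'}/x_a$.

Hence each of the statements $(u_c,\beta^*)\in\cE$ and $(u_c,\beta^*)\in\cE_i$ is equivalent to $c\in X^\circ$. The map $c\mapsto(u_c,\beta^*)$ is affine, and substituting it into the given description proves the claim.

\smallskip
\noindent\textbf{Step 2.} \emph{Counting supports.}

Call $F\subseteq E$ \emph{admissible} if, for all $a\in E$ and $J\in M(a)$, the set $F$ meets $A(J)$ exactly when $a\in F$. Fix an order of the actions. Form $T(F)$ from $F$ by deleting the first element of $F\cap A(J)$ for each non-root $J$ with $F\cap A(J)\neq\emptyset$. We claim that
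\begin{equation}\label{generating}
\sum_{F\text{ admissible}}z^{|T(F)|}=\prod_{b\in E_0}\big(1+zf_{[b]}(z)\big).
\end{equation}
The weight $z^{|T(F)|}$ has a factor $z$ for each action in $F$ and a factor $z^{-1}$ for each non-root information set that $F$ meets. For $a\in E$, consider the admissible choices among $a$ and the actions after it. The only choice that omits $a$ is empty. Let $g_a$ be the total weight of the choices that contain $a$, with no factor for $I(a)$. Then
\[
g_a=z\prod_{J\in M(a)}z^{-1}\Big(\prod_{a'\in A(J)}(1+g_{a'})-1\Big).
\]
By~\eqref{f} and induction, $g_a=zf_{[a]}$. The choices for different $b\in E_0$ are independent, which proves~\eqref{generating}.

\smallskip
\noindent\textbf{Step 3.} \emph{For each $T\subseteq E$, at most $2(D+2)^{k+|T|}$ admissible sets $F$ satisfy $T(F)=T$.}

A nonempty admissible set meets $E_0$, and $F\cap E_0\subseteq T(F)$. So $T=\emptyset$ arises only from $F=\emptyset$. Now let $t=|T|\ge1$. Put $\xi_a=\alpha^{-s}$, where $s$ is the number of actions that player $i$ takes before $a$. Let $Y$ be the subspace of vectors in $\R^E$ whose restriction to $T$ is a multiple of $\xi|_T$. Then $\dim Y^\perp=t-1$.

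Let $F$ be admissible with $T(F)=T$. Consider the real vectors that vanish outside $F$ and satisfy the equations defining $X$. The equations with $a\notin F$ read $0=0$. Each equation with $a\in F$ has exactly one coordinate from $F\setminus T$ on its left side. Solving from the roots downward, we see that each assignment of values on $T$ extends to exactly one such vector. Let $x^F$ be the extension of $\xi|_T$.

We have $x^F_a\ge\xi_a$ for all $a\in F$. This is clear on $T$. If $a'$ is the deleted action at $J\in M(a)$, then by induction
\[
x^F_{a'}\ge\xi_a-(\alpha-1)\frac{\xi_a}{\alpha}=\frac{\xi_a}{\alpha}=\xi_{a'}.
\]
Thus $x^F\in X\cap Y$, and its support is exactly $F$. By uniqueness of the extension, the face $\{x\in X\cap Y:x_a=0\text{ for }a\notin F\}$ is the ray through $x^F$.

Different sets $F$ therefore give pairwise non-parallel extreme rays of the pointed cone $X\cap Y$. They give facets of $X^\circ+Y^\perp$ that lie in different hyperplanes. Let $\omega_1,\dots,\omega_{t-1}$ be a basis of $Y^\perp$. Substituting $c-\sum_s\lambda_s\omega_s$ for $c$ in the description from Step~1 gives a $(k+t-1,D)$-description of $X^\circ+Y^\perp$, with the $\lambda_s$ as new auxiliary variables. Lemma~\ref{boundary} bounds the number of those hyperplanes by $2(D+2)^{k+t}$.

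\smallskip
\noindent\textbf{Step 4.} By Steps~2 and~3,
\[
\prod_{b\in E_0}\big(1+zf_{[b]}\big)\le\sum_{T\subseteq E}2(D+2)^{k+|T|}z^{|T|}
=2(D+2)^k\Big(1+\frac1\alpha\Big)^{|E|}\le2e\,(D+2)^k.
\]
Since $4e^2<30$, the theorem follows from~\eqref{square}.
\end{proof}

The proof uses only one strategy profile. It therefore applies equally to systems written in realization plans or in mixed strategies. We now combine the two bounds on $\Psi_i$.

\begin{theorem}[Optimality on Every Game Tree]\label{main}
Let $\Gamma$ be a finite $n$-player game tree with perfect recall, at least two actions at each information set, and positive chance probabilities.

\noindent(i) Suppose that $\cE$ has a $(k,D)$-description, and let $\theta=2\alpha(D+6)^{2n+1}$. Then the system~\eqref{system} describes $\cE$ with at most $k$ auxiliary variables and at most $2\alpha^3(D+6)^{4n+2}$ inequalities.

\noindent(ii) Suppose that each $\cE_i$ has a $(\kappa_i,D)$-description, and let $\theta=2\alpha(D+6)^3$. Then the system~\eqref{system} describes $\cE$ with at most $\kappa_i$ auxiliary variables for each player $i$ and at most $2\alpha^3(D+6)^6$ inequalities.

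\noindent In both cases the inequalities are linear in the auxiliary variables and have degree at most $\delta+1$.
\end{theorem}

\begin{proof}
By Theorems~\ref{equiv} and~\ref{count}, only the number of variables has to be checked. Fix a player $i$. Put $(s,\kappa)=(n,k)$ in case (i) and $(s,\kappa)=(1,\kappa_i)$ in case (ii), so that $\theta=2\alpha(D+6)^{2s+1}$. For $z=1/(\alpha(D+2))$ we have
\[
\frac{1+z\theta}{1+z}\ge\frac{z\theta}{2}\ge(D+6)^{2s}.
\]
Lemma~\ref{potential} and Theorem~\ref{lower} give
\[
(D+6)^{2sk_i(\theta)}\le\Psi_i(z)\le30(D+2)^{2\kappa}<(D+6)^{2\kappa+2}.
\]
Hence $k_i(\theta)<(\kappa+1)/s$. In case (ii) this says $k_i(\theta)\le\kappa_i$. In case (i), summing over the players gives $k(\theta)<k+1$.
\end{proof}

We can also say, for any number of players, when a short characterization needs no auxiliary object at all. This happens exactly when few reduced pure plans start at each root.

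\begin{corollary}\label{none}
Let $\varrho=\sum_{i\in N}\sum_{I\in\cR_i}f_I(0)$. The least size $D_0$ of a description of $\cE$ without auxiliary variables satisfies
\[
\frac{\varrho}{29n\alpha}-2\le D_0\le(\delta+1)\varrho.
\]
\end{corollary}

\begin{proof}
For $\theta>\varrho$ there is no checkpoint, and~\eqref{system} has $\varrho$ inequalities. Conversely, Theorem~\ref{lower} with $k=0$ gives $1+z\sum_{I\in\cR_i}f_I(0)\le\Psi_i(z)\le30$ for $z=1/(\alpha(D_0+2))$. Summing over $i$ gives the lower bound.
\end{proof}

\section{A Characterization of Subgame Perfect Equilibrium through Blockwise Rationality}

A nonterminal history $g$ starts a \emph{subgame} if every information set that meets the subtree at $g$ is contained in that subtree.

\begin{definition}[Subgame Perfect Equilibrium, Selten~\cite{Selten}]
A profile $\beta\in\Delta$ is subgame perfect if it induces a NashEBS in every subgame.
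\end{definition}

The \emph{stage} $\Gamma_g$ is obtained from the subgame at $g$ by turning the initial history of each maximal proper subgame into a terminal history. Each stage has perfect recall, and each information set belongs to exactly one stage. Given $(u,\beta)$, we assign to a terminal history $h$ of $\Gamma_g$ the expected payoffs $u^i(\beta|h)$ obtained when play continues from $h$ according to $\beta$.

Let $\Sigma_\theta$ be the union of the systems~\eqref{system} of all stages, with these payoffs substituted. Let $k^{\rm sp}(\theta)$ be its number of auxiliary variables.

\begin{theorem}\label{spe}
Let $\Gamma$ be as in Theorem~\ref{main}.

\noindent(i) For every $\theta\ge2$, a profile $\beta$ is subgame perfect if and only if $\Sigma_\theta$ has a solution $y$. The bounds of Theorem~\ref{count} hold for $\Sigma_\theta$.

\noindent(ii) Suppose that the set of pairs $(u,\beta)$ with $\beta$ subgame perfect under $u$ has a $(k,D)$-description within $\R^{N\times Z}\times\Delta$. Then $k^{\rm sp}(\theta)\le k$ for $\theta=2\alpha(D+6)^{2n+1}$.
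\end{theorem}

\begin{proof}
(i) We first recall why $\beta$ is subgame perfect exactly when it induces a NashEBS in every stage. Necessity follows by considering deviations confined to one stage. For sufficiency, argue by induction from the smallest subgames. A deviation of player $i$ in the subgame at $g$ earns at most $u^i(\beta|h)$ from each terminal history $h$ of $\Gamma_g$ onward. It therefore earns at most what its restriction earns in $\Gamma_g$, which is at most $u^i(\beta|g)$.

Now apply Theorems~\ref{equiv} and~\ref{count} to each stage. The counts add up over the stages. After the substitution, each monomial in $(u,\beta)$ is one payoff times probabilities of moves along one history of $\Gamma$. Its degree is thus at most $\delta+1$.

(ii) Fix a player $i$, and take the disjoint union of his forests in all stages. Roots, the sets $M(a)$, and the quantities $x_a$ and $\cS^i$ are now computed within stages. The support polynomial $\Psi_i^{\rm sp}$ of this forest is the product of those of the stages, and the numbers of checkpoints add. So Lemma~\ref{potential} holds for $\Psi_i^{\rm sp}$.

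Define $a_I$, $E$, $X$, $\beta^*$ and $u_c$ for this forest as in the proof of Theorem~\ref{lower}. The cone $X$ is the product of the corresponding cones $X_g$ of the stages. From the start of any subgame, $\beta^*$ plays an action of $E$ with probability zero. Hence, for a terminal history $h$ of $\Gamma_g$, the payoff $u^i_c(\beta^*|h)$ is the sum in~\eqref{uc}, with $h$ read as a history of $\Gamma$. The actions taken before $g$ contribute a constant to it, which does not affect best responses in $\Gamma_g$.

By Step~1 of that proof, $\beta^*$ induces a NashEBS in $\Gamma_g$ exactly when the coordinates of $c$ belonging to this stage form a point of $X_g^\circ$. So $\beta^*$ is subgame perfect exactly when $c\in X^\circ$, and $X^\circ$ has a $(k,D)$-description. Inequality~\eqref{square} and Steps~2--4 use only this fact and the forest. They give $\Psi_i^{\rm sp}(z)\le30(D+2)^{2k}$ for $z=1/(\alpha(D+2))$. The computation in the proof of Theorem~\ref{main}(i) now gives $k^{\rm sp}(\theta)\le k$.
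\end{proof}

\section{Illustrative Examples}

The first example shows that the order in Corollary~\ref{sublinear} is best possible at polynomial size, even for a system designed for one payoff vector. The second determines the optimal order on binary trees. The third shows that the exponent in Theorem~\ref{main}(i) must grow linearly with the number of players.

\begin{example}\label{ex1}
Let $q\ge3$ be odd. Consider the following two-player zero-sum game of perfect information, in which payoffs are those of player~1. Player~1 chooses between \emph{Out}, with payoff $1$, and \emph{In}. After \emph{In}, chance draws $j\in\{1,\dots,q\}$ uniformly. Player~1 then chooses between \emph{Stop}, with payoff $0$, and \emph{Go}. After \emph{Go}, player~2 chooses between the payoffs $2$ and $-2$. Here $\alpha=4q+2$ and $\delta=4$. We claim that every $(k,D)$-description, within $\Delta$, of the set of NashEBSs of this one game satisfies
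\begin{equation}\label{fixed}
(k+1)\log(D+2)\ge q-2.
\end{equation}

Let player~1 choose \emph{Out}, and \emph{Stop} at every $j$. Every strategy of player~2 is then a best response. Parametrize her strategies affinely by $x\in[-2,2]^q$, where $x_j$ is the expected payoff after \emph{Go} at $j$. The profile is a NashEBS exactly when
\[
\sum_{j=1}^q\max\{0,x_j\}\le q.
\]
Substituting this parametrization into the description defines a set $S\subseteq\R^q$ with a $(k,D)$-description within $\R^q$. Inside the cube, $S$ is given by the last inequality.

For $T\subseteq\{1,\dots,q\}$ with $|T|>q/2$, take the point with $x_j=q/|T|$ for $j\in T$ and $x_j=-1$ otherwise. It is interior to the cube and lies on the hyperplane $\sum_{j\in T}x_j=q$. Near this point, $S$ is the half-space $\sum_{j\in T}x_j\le q$. There are $2^{q-1}$ such sets $T$, so Lemma~\ref{boundary} gives $2^{q-1}\le2(D+2)^{k+1}$, which is~\eqref{fixed}.

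Thus descriptions of polynomial size need $\Omega(\alpha/\log\alpha)$ auxiliary variables, and descriptions with a bounded number of auxiliary variables have exponential size.
\end{example}

\begin{example}\label{ex2}
Two players alternate binary moves with perfect information, and each moves $L$ times. Then $m=4^L-1$ and $\alpha=2m$. We show that $\cE$ has a description of polynomial size with $O(m/\log^2m)$ auxiliary variables, and that every description of polynomial size needs $\Omega(m/\log^2m)$.

Say that an information set has height $j$ if its owner has $j$ moves left, counting the current one. There are $3\cdot4^{L-j}$ such sets. By~\eqref{f}, their common polynomial $f_j$ satisfies
\[
f_1=2+z,\qquad f_{j+1}=2f_j^2+zf_j^4,\qquad f_j(0)=2^{2^j-1}.
\]

For the upper bound, take $\theta=m$. The lists at an information set of height $j$, and at the pairs formed from its actions, have fewer than $2^{2^j}$ entries. These nodes include at most five checkpoints, and none unless $2^j>\log m$. Summing over those heights gives $k(m)=O(m/\log^2m)$.

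For the lower bound, take a $(k,D)$-description with $D\le m^{O(1)}$, and put $z=1/(\alpha(D+2))$. Let $j$ be the least integer with $2^j\ge1+2\log(1/z)$. Then $2^j=O(\log m)$, so $j\le L$ for large $L$, and $zf_j\ge zf_j(0)\ge1/z$. Since $z\le1$, the recursion gives $zf_{s+1}\ge(zf_s)^4$ for all $s$. By Theorem~\ref{lower},
\[
(1/z)^{4^{L-j}}\le zf_L\le\Psi_1(z)\le30(D+2)^{2k}\le(1/z)^{2k+2}.
\]
Hence $2k+2\ge4^{L-j}=\Omega(m/\log^2m)$.

Each player has only $2^{\Theta(\sqrt m)}$ reduced pure strategies. Counting the facets of $X^\circ$ alone would therefore give a bound of order $\sqrt m/\log m$.
\end{example}

\begin{example}\label{ex3}
Players $1,\dots,n$ choose in turn between \emph{In} and \emph{Out}, and \emph{Out} ends the game. If all choose \emph{In}, chance draws $(i,j)\in N\times\{1,\dots,q\}$ uniformly. Player $i$ observes the draw and makes a final binary choice at an information set $J_{ij}$. The construction of Section~3 gives $k_i(\theta)=\lfloor q/\lceil\log\theta\rceil\rfloor$. We fix $n$ and let $q$ grow.

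Let $\Phi_i$ be player $i$'s part of~\eqref{system} for $\theta=2$, with $U_{J_{ij}}$ substituted for $y_{J_{ij}}$. It has no auxiliary variables and implies that $\beta^i$ is a best response. Conversely, a best response satisfies $\Phi_i$ whenever $U_{J_{ij}}=V_{J_{ij}}$ for all $j$. This holds if player $i$ chooses \emph{In} with positive probability. It also holds if another player chooses \emph{Out} with probability one, because both sides then vanish. At a NashEBS, therefore, $\Phi_i$ fails for at most one player.

It follows that the players can share their auxiliary variables. For each $i$, require either $\Phi_i$ or player $i$'s part of~\eqref{system} with threshold $q$, using the same vector $y$ for all $i$. This describes $\cE$ with $k\le q/\log q$ and $D=O(q^3)$. On the other hand, $k(\theta)\le k$ requires $\log\theta\ge(n-o(1))\log q$. The system~\eqref{system} then has at least $\min\{\theta,2^q\}\ge q^{n-o(1)}$ inequalities.
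\end{example}

\section{Conclusions}

In a finite game with perfect recall, the extra strategy profile and the beliefs of Cao and Dang can be replaced by one number per block of information sets. Polynomially many inequalities then suffice with $O(\alpha/\log\alpha)$ auxiliary variables, and this order is best possible in the worst case. For a fixed number of players, on every game tree satisfying the assumptions of Section~2, the construction matches the number of auxiliary variables of any description of the equilibrium graph, at a polynomial cost in size. This holds for both NashEBS and subgame perfect equilibrium.

Our results concern the size of equilibrium systems, and we make no claim about the time needed to solve them. The lower bounds measure size by degree, so they do not exclude polynomials of exponential degree that have short arithmetic circuits. We have not optimized the exponents in Theorem~\ref{main}. It remains open whether some explicit construction that shares variables among players, as in Example~\ref{ex3}, is optimal with an exponent independent of $n$.

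\end{document}
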